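# A Mann-Type Subgradient-like Extragradient Method for Hierarchical Variational Inequalities with Slowly Decaying Asymptotic Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Yao and Shehu gave a convergence criterion for a viscosity extragradient method involving an asymptotically nonexpansive mapping $T$. They assume $\theta_n=o(\alpha_n)$, where $1+\theta_n$ is a Lipschitz constant of $T^n$ and $\alpha_n$ is the viscosity parameter. We weaken this hypothesis without changing the algorithm. In their general setting, $\limsup\gamma_n\theta_n/\alpha_n<1-\delta$ suffices, where $\gamma_n$ is the weight of $T^n$ and $\delta$ is the contraction constant. The number $1-\delta$ cannot be increased. Our main result concerns bounded iterates and nondegenerate, slowly decreasing parameters. Under a Hölder error bound of order $s\in(0,1)$, strong convergence then holds if $\theta_n\log^2\alpha_n=o(\alpha_n^{(2-2s)/(2-s)})$, and this exponent is optimal even in the plane. Under a linear error bound, $\theta_n\to0$ is enough. The main tool is a new inequality for uniformly Lipschitzian mappings.

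**Keywords:** hierarchical variational inequality; asymptotically nonexpansive mapping; viscosity approximation; line search; error bound

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping $T:C\to C$ is *asymptotically nonexpansive* [2] if, for some numbers $0\le\theta_n\to0$,
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\qquad\forall x,y\in C,\ n\ge1.\tag{1}$$
For $A:H\to H$, let $\mathrm{VI}(C,A)$ be the set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Given also nonexpansive mappings $T_1,\dots,T_N$ and a contraction $f$ of $C$ into itself, put
$$\Omega=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A).$$
The hierarchical variational inequality asks for
$$x^*\in\Omega\quad\text{with}\quad\langle x^*-f(x^*),p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{2}$$

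Many methods for $\mathrm{VI}(C,A)$ descend from the extragradient method [3] and its subgradient version [4]. Building on Ceng and Shang [5] and Reich et al. [6], Ceng, Yao and Shehu [1] proposed for (2) the iteration
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n.$$
Here $z_n$ comes from $x_n$ through a Mann step, a projected point $y_n$ and a line search (Algorithm 1 below). Their Theorem 1 assumes
$$\theta_n/\alpha_n\to0\tag{3}$$
and $T^nz_n-T^{n+1}z_n\to0$. It concludes that $x_n\to x^*$ if and only if $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$.

Restrictions like (3) are customary. Schu [7] imposed summability on the constants, and conditions of type (3) appear in [8,9]. For a Halpern scheme using Cesàro means of one mapping, Shioji and Takahashi [10] allow the averaged constants to be a fixed fraction of $\alpha_n$, up to a summable term. In all these arguments $T^n$ contributes an error of order $\theta_n$, which must be summable or be absorbed by $\alpha_n$. Hybrid projection methods [11] avoid such restrictions, but they are different algorithms and take $\theta_n$ as input.

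We show that the error is much smaller than $\theta_n$ at points that $T^n$ barely moves (Lemma 3). Combined with an error bound, this allows $\theta_n$ to decay far more slowly than $\alpha_n$. Error bounds are commonly used to obtain rates of convergence [12–14]; here they enlarge the class of mappings for which the method converges. The resulting conditions are as follows.

| Assumption on the problem | Sufficient condition | Optimality |
|---|---|---|
| Those of [1] | $\limsup\gamma_n\theta_n/\alpha_n<1-\delta$ | The constant is optimal |
| $C$ compact | $\theta_n=O(\alpha_n)$ | False without compactness |
| Error bound of order $s\in(0,1)$ | $\theta_n\log^2\alpha_n=o(\alpha_n^{(2-2s)/(2-s)})$ | The exponent is optimal |
| Linear error bound | $\theta_n\to0$ | No restriction remains |

The first row gives the criterion of [1], and gives convergence outright under the parameter condition (P) of Section 3. The other rows give convergence under (P), provided that the iterates are bounded, $\alpha_n$ is nonincreasing, and $1/\alpha_n$ has bounded increments.

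Section 2 contains the tools, including the new inequality. The convergence theorems are proved in Section 3. Section 4 treats special cases and counterexamples, and Section 5 concludes.

## 2. Preliminaries

We use the following assumptions of [1] throughout.

- **(H1)** $T:C\to C$ satisfies (1). The mappings $T_1,\dots,T_N:C\to C$ are nonexpansive, $N\ge1$, and $T_{n+N}=T_n$.
- **(H2)** $A:H\to H$ is continuous and pseudomonotone, that is, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in H$. It is uniformly continuous on $C$, and $\|Au\|\le\liminf\|Au_k\|$ whenever $C\ni u_k\rightharpoonup u$.
- **(H3)** $f:C\to C$ is a contraction with constant $\delta\in[0,1)$, and $\Omega\ne\emptyset$.

By Minty's lemma, $p\in C$ belongs to $\mathrm{VI}(C,A)$ exactly when $\langle Ax,x-p\rangle\ge0$ for all $x\in C$.

**Lemma 1** (see [2,9]). *If $S:C\to C$ is asymptotically nonexpansive and has a fixed point, then $\mathrm{Fix}(S)$ is closed and convex. Moreover, $u_k\rightharpoonup u$ and $u_k-Su_k\to0$ imply $Su=u$.*

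Hence $\Omega$ is closed and convex, and (2) has the unique solution $x^*=P_\Omega f(x^*)$.

Fix $\mu>0$, $l\in(0,1)$ and $\lambda\in(0,1/\mu)$. For $w\in C$ put $r=r(w)=w-P_C(w-\lambda Aw)$. Let $\tau$ be the largest number in $\{1,l,l^2,\dots\}$ such that
$$\langle Aw-A(w-\tau r),r\rangle\le\tfrac\mu2\|r\|^2.\tag{4}$$
With $t=w-\tau r$, define
$$C(w)=\Big\{x\in C:\langle At,x-w\rangle+\frac{\tau}{2\lambda}\|r\|^2\le0\Big\},\qquad Zw=P_{C(w)}w.$$
The next lemma collects arguments from [1,6].

**Lemma 2.** *The mapping $Z$ is well defined and has the following properties.*

*(i) $\|Zw-p\|^2\le\|w-p\|^2-\|w-Zw\|^2$ for $w\in C$ and $p\in\mathrm{VI}(C,A)$.*

*(ii) If $\{u_k\}\subset C$ is bounded and $u_k-Zu_k\to0$, then $r(u_k)\to0$ and every weak cluster point of $\{u_k\}$ lies in $\mathrm{VI}(C,A)$.*

**Proof.** The search (4) terminates by continuity. The projection inequality gives $\langle Aw,r\rangle\ge\|r\|^2/\lambda$, so $\langle At,r\rangle\ge\|r\|^2/(2\lambda)$. For $p\in\mathrm{VI}(C,A)$ we also have $\langle At,p-t\rangle\le0$. Thus $p\in C(w)$, which shows that $Z$ is well defined and proves (i).

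For (ii), note that $A$ is bounded on bounded subsets of $C$. Since $Zw\in C(w)$,
$$\tau\|r\|^2\le2\lambda\|At\|\,\|w-Zw\|.\tag{5}$$
Hence $\tau_k\|r_k\|^2\to0$, where the index refers to $w=u_k$. If $\|r_k\|$ stayed away from zero on a subsequence, then $\tau_k\to0$ there. The failure of (4) at $\tau_k/l$ would then contradict uniform continuity. So $r_k\to0$.

Pass to a subsequence with $u_k\rightharpoonup u$. If $Au=0$, we are done. Otherwise $\liminf\|Au_k\|>0$. Fix $x\in C$. The projection inequality and $r_k\to0$ give
$$\varepsilon_k:=\max\{0,\langle Au_k,u_k-x\rangle\}\to0.$$
The points $x^k=x+\varepsilon_kAu_k/\|Au_k\|^2$ tend to $x$ and satisfy $\langle Au_k,x^k-u_k\rangle\ge0$. Therefore $\langle Ax^k,x^k-u_k\rangle\ge0$, and in the limit $\langle Ax,x-u\rangle\ge0$. Minty's lemma finishes the proof. $\square$

Define the residual
$$\rho(x)=\|x-Tx\|+\sum_{i=1}^N\|x-T_ix\|+\|x-Zx\|.$$
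By Lemmas 1 and 2,
$$u_k\rightharpoonup u\ \text{ and }\ \rho(u_k)\to0\quad\Longrightarrow\quad u\in\Omega.\tag{6}$$

We now prove the key inequality. It uses the classical metric in which a uniformly Lipschitzian mapping is nonexpansive (see [15]), together with the slow turning of nearly isometric curves, an idea going back to John [16].

**Lemma 3.** *Let $0\le\theta<1$, and suppose that every power of $S:C\to C$ is $(1+\theta)$-Lipschitzian. Let $p\in\mathrm{Fix}(S)$, $z\in C$ and $b=2\sqrt\theta\,\|z-p\|$. Then, for every $L\ge1$,*
$$\|Sz-p\|^2-\|z-p\|^2\le5Lb\,\|Sz-z\|+5e^{-L}b^2.\tag{7}$$

**Proof.** Put $y=Sz$, $v=y-z$ and $h=\|v\|$. We may assume that the left side of (7) is positive. Then $\theta>0$, $h>0$, and $y,z\ne p$. The left side is at most $3\theta\|z-p\|^2\le b^2$, so (7) holds if $h\ge b$. Assume $h<b$, and choose the integer $m\ge0$ with $2^m\le b/h<2^{m+1}$.

**Step 1.** We construct a nearly shortest path from $y$ to $p$. The metric $d_S(x,x')=\sup_{j\ge0}\|S^jx-S^jx'\|$ is not increased by $S$. Let $\ell_S(x,x')$ be the infimum of the $d_S$-lengths of paths in $C$ from $x$ to $x'$. Since $C$ is convex and $S$ does not increase these lengths,
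$$\|x-x'\|\le\ell_S(x,x')\le(1+\theta)\|x-x'\|,\qquad\ell_S(y,p)\le\ell_S(z,p).$$
For $\varepsilon>0$, take a path $c:[0,\Lambda]\to C$ from $y$ to $p$, parametrized by $d_S$-arclength, with $\Lambda\le\ell_S(y,p)+\varepsilon$. It is $1$-Lipschitzian for the norm. For both $x=y$ and $x=z$,
$$\Lambda-\varepsilon\le\ell_S(x,p)\le(1+\theta)\|x-c(t)\|+\Lambda-t,$$
so $\|x-c(t)\|\ge(t-\varepsilon)/(1+\theta)$. Now $(1+\theta)^{-2}>1-2\theta$ and $\Lambda\ge\|y-p\|>0$. For sufficiently small $\varepsilon$ we therefore have $\Lambda\le2\|z-p\|$ and
$$\|x-c(t)\|^2\ge(1-2\theta)t^2\qquad\text{for }x\in\{y,z\},\quad2^{-m}\Lambda\le t\le\Lambda.\tag{8}$$

**Step 2.** We show that the path turns slowly. Put $u(t)=(y-c(t))/t$, so that $\|u(t)\|\le1$. Let $t=2^{-i}\Lambda$ with $1\le i\le m$. The vectors $y-c(t)$ and $c(t)-c(2t)$ have norm at most $t$. By (8), their sum has squared norm at least $4(1-2\theta)t^2$. By the parallelogram law, their difference has squared norm at most $8\theta t^2$. This difference equals $2t(u(t)-u(2t))$. Thus, with $t_0=2^{-m}\Lambda$,
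$$\|u(\Lambda)-u(t_0)\|\le m\sqrt{2\theta}.$$

**Step 3.** We compare $y$ and $z$ at the scale $t_0$. Since $z-c(t_0)=t_0u(t_0)-v$, inequality (8) gives
$$\langle u(t_0),v\rangle\le\theta t_0+\frac{h^2}{2t_0}.$$
Using Step 2 and $\sqrt\theta\,\Lambda\le b$, we obtain
$$\begin{aligned}\|y-p\|^2-\|z-p\|^2&\le2\Lambda\langle u(\Lambda),v\rangle\le2^{1-m}b^2+2^mh^2+3mbh\\&\le(5+3m)bh\le5bh\big(1+\log(b/h)\big).\end{aligned}$$
Finally, $1+\log x\le L+e^{-L}x$ for all $x>0$, which yields (7). $\square$

The logarithm disappears if the displacement is replaced by the distance to $\Omega$.

**Lemma 4.** *Let $0\le\theta\le1$, and let $S:C\to C$ be $(1+\theta)$-Lipschitzian with $\Omega\subset\mathrm{Fix}(S)$. For $z\in C$ and $p\in\Omega$,*
$$\|Sz-p\|^2-\|z-p\|^2\le13\sqrt\theta\,\operatorname{dist}(z,\Omega)\,\|z-p\|.$$

**Proof.** Put $q=P_\Omega z$, $d=\|z-q\|$ and $R=\|z-p\|\ge\|q-p\|$. We may assume $d,\theta>0$. The function $\psi(y)=\|Sz-y\|^2-\|z-y\|^2$ is affine. It satisfies $\psi(q)\ge-d^2$, and $\psi(y)\le3\theta\|z-y\|^2$ on $\Omega$. If $d\ge\sqrt\theta R$, the latter bound at $y=p$ suffices. Otherwise put $t=d/(\sqrt\theta R)<1$ and $y=q+t(p-q)\in\Omega$. Then $\|z-y\|\le2d/\sqrt\theta$, so
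$$t\psi(p)=\psi(y)-(1-t)\psi(q)\le13d^2.\qquad\square$$

## 3. Main Results

In addition to (H1)–(H3), we assume the parameter conditions of [1], with (3) omitted.

- **(H4)** $\sigma_n\in[0,1]$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\gamma_n>0$ and $\liminf\sigma_n>0$.

Where stated, we also use the nondegeneracy condition

- **(P)** $\liminf\beta_n>0$ and $\limsup\sigma_n<1$.

**Algorithm 1** (Algorithm 3 of [1]). Choose $x_1\in C$. For $n\ge1$:

*Step 1.* Put $w_n=(1-\sigma_n)x_n+\sigma_nT_nx_n$ and $y_n=P_C(w_n-\lambda Aw_n)$.

*Step 2.* Perform the line search (4) at $w_n$ and put $z_n=Zw_n$.

*Step 3.* Put $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n$.

Write $q_n=1-(1-\delta)\alpha_n$ and $\Delta_n(p)=\|T^nz_n-p\|^2-\|z_n-p\|^2$, and set
$$D_n=q_n\gamma_n\big[\sigma_n(1-\sigma_n)\|x_n-T_nx_n\|^2+\|w_n-z_n\|^2\big]+\beta_n\gamma_n\|x_n-T^nz_n\|^2.$$

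**Lemma 5.** *For $p\in\Omega$ we have $\|z_n-p\|\le\|w_n-p\|\le\|x_n-p\|$ and*
$$\|x_{n+1}-p\|^2\le q_n^2\|x_n-p\|^2+q_n\gamma_n\Delta_n(p)-D_n+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle.\tag{9}$$
*Also, $\Delta_n(p)\le\theta_n(2+\theta_n)\|x_n-p\|^2$.*

**Proof.** Nonexpansiveness of $T_n$ and Lemma 2(i) give
$$\|w_n-p\|^2\le\|x_n-p\|^2-\sigma_n(1-\sigma_n)\|x_n-T_nx_n\|^2,\qquad\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-z_n\|^2.$$
These imply the first and last assertions.

Let $(c_1,c_2,c_3)=(\alpha_n\delta,\beta_n,\gamma_n)$, whose sum is $q_n$. Let $u_1=(f(x_n)-f(p))/\delta$, with $u_1=0$ if $\delta=0$, and let $u_2=x_n-p$ and $u_3=T^nz_n-p$. Then $\|u_1\|\le\|u_2\|$ and
$$\Big\|\sum c_iu_i\Big\|^2\le q_n\sum c_i\|u_i\|^2-c_2c_3\|u_2-u_3\|^2.$$
Since $x_{n+1}-p=\sum c_iu_i+\alpha_n(f(p)-p)$, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives (9). $\square$

We work with blocks of $N+1$ iterations. Put $n'=n+N+1$ and
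$$a_n=\sum_{j=n}^{n+N}\alpha_j,\qquad E_n=\sum_{j=n}^{n+N}\big(\|x_j-T_jx_j\|+\|w_j-z_j\|+\|x_j-T^jz_j\|\big),$$
$$g_n=\max_{n\le j\le n+N}\max\{0,\langle f(x^*)-x^*,x_{j+1}-x^*\rangle\}.$$
Under (P), there is $c_0>0$ such that
$$\sum_{j=n}^{n+N}D_j\ge c_0E_n^2\quad\text{for all large }n.\tag{10}$$
Below, $M$ denotes a constant independent of $n$, which may change from line to line. The next lemma uses standard devices of Schu [7] and Maingé [17].

**Lemma 6.** *Suppose that $\{x_n\}$ is bounded.*

*(i) $\rho(w_n)\le M(E_n+a_n)$, and $\|x_j-w_n\|\le M(E_n+a_n)$ for $n\le j\le n'$.*

*(ii) $g_n\to0$ along every subsequence on which $E_n\to0$.*

*(iii) For any $c,\varepsilon>0$, we have $2a_ng_n\le cE_n^2+\varepsilon a_n$ for all large $n$.*

**Proof.** We have
$$x_{j+1}-x_j=\alpha_j(f(x_j)-x_j)+\gamma_j(T^jz_j-x_j).\tag{11}$$
Hence, for $n\le j\le n+N$, the points $x_j,x_{j+1},z_j,T_jx_j$ and $T^jz_j$ all lie within $M(E_n+a_n)$ of $w_n$. The mappings $T_j$ and $T^j$ have uniformly bounded Lipschitz constants, so $T_jw_n$ and $T^jw_n$ obey a bound of the same form. Each $T_i$ occurs in the block, and
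$$\|w_n-Tw_n\|\le\|w_n-T^{n+1}w_n\|+(1+\theta_1)\|T^nw_n-w_n\|.$$
This proves (i).

If $E_n\to0$ on a subsequence, then (i) and (6) place all weak cluster points of $w_n$ along it in $\Omega$. Now (2) and (i) give (ii).

If (iii) failed on a subsequence, then $cE_n^2<2a_ng_n\to0$ and $2g_n>\varepsilon$ there, contrary to (ii). $\square$

We shall also use an elementary fact. If $v_{k+1}\le(1-\lambda_k)v_k+\lambda_k\varepsilon$ for large $k$, where $\lambda_k\in[0,1]$ and $\sum\lambda_k=\infty$, then $\limsup v_k\le\varepsilon$. It is applied along each residue class modulo $N+1$.

**Theorem 1.** *Assume (H1)–(H4). Suppose that there are $c\in[0,1-\delta)$ and $M_0\ge0$ with*
$$\sum_{j=k}^n\gamma_j\theta_j\le M_0+c\sum_{j=k}^n\alpha_j\qquad\forall\,1\le k\le n.\tag{12}$$
*Then $x_n\to x^*$ if and only if $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$. If (P) also holds, then $x_n\to x^*$.*

Condition (12) holds if $\limsup\gamma_n\theta_n/\alpha_n<1-\delta$. It is preserved when a summable sequence is added to $\theta_n$.

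**Proof.** **Step 1.** We prove boundedness. Put $\kappa=1-\delta-c$ and $Q_n=q_n^2+q_n\gamma_n\theta_n(2+\theta_n)$. For large $n$ we have $\alpha_n^2\le\kappa\alpha_n/2$ and $\theta_n^2\le\kappa\gamma_n\theta_n/2$. Using $\log Q_n\le Q_n-1$, we get
$$\log Q_n+\kappa\alpha_n\le(2+\kappa/2)(\gamma_n\theta_n-c\alpha_n).$$
By (12), the sequence defined by $b_1=0$ and $b_{n+1}=\max\{0,b_n+\log Q_n+\kappa\alpha_n\}$ is bounded. Put $v_n=e^{-b_n}\|x_n-x^*\|^2$. Lemma 5 gives
$$v_{n+1}\le e^{-\kappa\alpha_n}v_n+e^{-b_{n+1}}\big(2\alpha_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle-D_n\big).\tag{13}$$
Since $1-e^{-\kappa\alpha_n}\ge\kappa\alpha_n/2$, the inequality $v_{n+1}>v_n$ forces $\sqrt{v_{n+1}}\le4\|f(x^*)-x^*\|/\kappa$. So $\{v_n\}$ and $\{x_n\}$ are bounded.

**Step 2.** We prove convergence when either (P) holds or $E_n\to0$. Iterating (13) gives, for some $c_1>0$,
$$v_{n'}\le e^{-\kappa a_n}v_n-c_1\sum_{j=n}^{n+N}D_j+2a_ng_n.$$
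Fix $\varepsilon>0$. Use (10) and Lemma 6(iii) in the first case, and Lemma 6(ii) in the second. In both cases,
$$v_{n'}\le(1-\kappa a_n/2)v_n+\varepsilon a_n$$
for large $n$. Hence $\limsup v_n\le2\varepsilon/\kappa$, and so $x_n\to x^*$.

**Step 3.** We prove the criterion. If $x_n\to x^*$, then $w_n\to x^*$ and $y_n\to P_C(x^*-\lambda Ax^*)=x^*$, which gives necessity.

Conversely, suppose that $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$. By Lemma 5, $D_n\to0$, so $w_n-z_n\to0$. Lemma 2(ii) gives $w_n-y_n\to0$. Thus $x_n-w_n\to0$, and so $x_n-T_nx_n\to0$. By (11), $x_n-T^nz_n\to0$. Therefore $E_n\to0$, and Step 2 applies. $\square$

We turn to the main result. A *gauge* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The problem has an *error bound with gauge $\omega$* if, for every bounded $B\subset C$, there is $\kappa_B$ such that
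$$\operatorname{dist}(x,\Omega)\le\kappa_B\,\omega(\rho(x))\qquad\forall x\in B.\tag{14}$$
The bound has *order $s$* if $\omega(h)=h^s$, and is *linear* if $s=1$.

Since $h/\omega(h)$ is nondecreasing, $h^2/\omega(h)$ increases continuously and strictly from $0$ to $\infty$. We may therefore define $h_n,\omega_n>0$ by
$$\omega_n=\omega(h_n),\qquad h_n^2=\alpha_n\omega_n.$$
Both sequences tend to zero. Put $\bar\theta_n=\sup_{j\ge n}\theta_j$.

**Theorem 2.** *Assume (H1)–(H4), (P), the error bound (14), and*
$$\sup_n\big|\alpha_{n+1}^{-1}-\alpha_n^{-1}\big|<\infty.\tag{15}$$
*Suppose that $\{x_n\}$ is bounded, as it is when $C$ is bounded. Then $x_n\to x^*$ in each of the following cases:*

*(a) $\bar\theta_n\,\omega_n\log^2\omega_n=o(\alpha_n)$;*

*(b) $\omega(h)=h$, with no condition on the rate at which $\theta_n\to0$.*

**Proof.** All estimates below are for large $n$, and the $o(\cdot)$ terms depend only on $n$. In case (b), $h_n=\omega_n=\alpha_n$. Thus $\bar\theta_n\omega_n=o(\alpha_n)$ in both cases. Put $\eta_n=E_n/h_n$.

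**Step 1.** We estimate the distance of a block from $\Omega$. By (15), $a_n\le M\alpha_n$. Also $\alpha_n/h_n=h_n/\omega_n\le M$. Hence
$$E_n+a_n\le Mh_n(1+\eta_n)\le M\omega_n(1+\eta_n).$$
Monotonicity and concavity give $\omega(h)\le\omega_n(1+h/h_n)$ for all $h\ge0$. Apply (14) at $w_n$ and use Lemma 6(i). With $p_n=P_\Omega x_n$, we obtain
$$\|z_j-p_n\|\le\|x_j-p_n\|\le M\omega_n(1+\eta_n),\qquad n\le j\le n'.\tag{16}$$

**Step 2.** Put $u_n=\operatorname{dist}^2(x_n,\Omega)/\omega_n$. We show that, for some constant $M_1$,
$$u_{n'}\le(1-\alpha_n)u_n+\alpha_n(M_1-\eta_n).\tag{17}$$
The sequence $\{p_n\}$ is bounded. Sum (9) over the block with $p=p_n$, and use (10), (16) and the last assertion of Lemma 5:
$$\operatorname{dist}^2(x_{n'},\Omega)\le\operatorname{dist}^2(x_n,\Omega)-c_0E_n^2+M\bar\theta_n\omega_n^2(1+\eta_n)^2+M\alpha_n\omega_n(1+\eta_n).$$
Since $E_n^2=\alpha_n\omega_n\eta_n^2$, division by $\omega_n$ gives
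$$\frac{\operatorname{dist}^2(x_{n'},\Omega)}{\omega_n}\le u_n+\alpha_n\big[-c_0\eta_n^2+o(1)(1+\eta_n)^2+M(1+\eta_n)\big].\tag{18}$$

If $h_{n'}\le h_n$, the monotonicity of $h/\omega(h)$ gives $\omega_n/\omega_{n'}\le h_n/h_{n'}\le\alpha_n/\alpha_{n'}$. Otherwise $\omega_n/\omega_{n'}\le1$. By (15), in either case $\omega_n/\omega_{n'}\le1+M\alpha_n$.

By (16), both $u_n$ and the left side of (18) are at most $M\omega_n(1+\eta_n)^2$. In (18) we may therefore replace the left side by $u_{n'}$, and $u_n$ by $(1-\alpha_n)u_n$, changing only the $o(1)$ term. The bracket is then at most $-\frac{c_0}2\eta_n^2+M(1+\eta_n)\le M_1-\eta_n$. This proves (17).

**Step 3.** We show that
$$\Delta_j(x^*)\le o(\alpha_n)(1+\eta_n),\qquad n\le j\le n+N.\tag{19}$$
Every power of $S=T^j$ is $(1+\bar\theta_n)$-Lipschitzian, and $\|z_j-T^jz_j\|\le E_n=h_n\eta_n$. In case (a), Lemma 3 with $L=\log(1/\omega_n)$ gives
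$$\Delta_j(x^*)\le M\big(\alpha_n\bar\theta_n\omega_n\log^2\omega_n\big)^{1/2}\eta_n+M\bar\theta_n\omega_n.$$
In case (b), Lemma 4 and (16) give
$$\Delta_j(x^*)\le M\bar\theta_n^{1/2}\alpha_n(1+\eta_n).$$
Each estimate implies (19).

**Step 4.** We prove convergence. Put $v_n=\|x_n-x^*\|^2$. Iterating (9) with $p=x^*$ and using (10) and (19), we find
$$v_{n'}\le q_nv_n+o(\alpha_n)(1+\eta_n)-\tfrac{c_0}2E_n^2+2a_ng_n.$$
Fix $\varepsilon>0$. By Lemma 6(iii) and $a_n\le M\alpha_n$,
$$v_{n'}\le q_nv_n+\varepsilon\alpha_n(1+\eta_n)$$
for large $n$. Add $\varepsilon$ times (17). The terms containing $\eta_n$ cancel, and
$$v_{n'}+\varepsilon u_{n'}\le\big(1-(1-\delta)\alpha_n\big)(v_n+\varepsilon u_n)+\varepsilon(1+M_1)\alpha_n.$$
Because $a_n\le M\alpha_n$, the series $\sum\alpha_n$ diverges on each residue class modulo $N+1$. Hence $\limsup v_n\le\varepsilon(1+M_1)/(1-\delta)$. Since $M_1$ does not depend on $\varepsilon$, we conclude that $x_n\to x^*$. $\square$

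**Remark 1.** These results compare with [1, Theorem 1] as follows.

(i) Theorem 1 contains that theorem. It replaces (3) by (12) and does not assume $T^nz_n-T^{n+1}z_n\to0$. Its sufficiency proof refines the usual argument, and (12) is a condition of the kind used in [10].

(ii) Theorem 2 allows $\theta_n/\alpha_n\to\infty$, where the usual argument gives nothing. The algorithm uses neither $\omega$ nor $\kappa_B$.

## 4. Applications

We first specialize Theorem 2. Condition (15) holds, for example, for $\alpha_n=\alpha_1n^{-a}$ with $0<a\le1$.

**Corollary 1.** *Assume (H1)–(H4), (P) and (15). Let $\{\alpha_n\}$ be nonincreasing and $\{x_n\}$ bounded. Then $x_n\to x^*$ in each of the following cases:*

*(i) $C$ is compact and $\theta_n=O(\alpha_n)$;*

*(ii) an error bound of order $s\in(0,1)$ holds and $\theta_n\log^2\alpha_n=o\big(\alpha_n^{(2-2s)/(2-s)}\big)$;*

*(iii) a linear error bound holds.*

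**Proof.** By monotonicity, the conditions on $\theta_n$ pass to $\bar\theta_n$.

For (i), put $\omega_0(h)=\sup\{\operatorname{dist}(x,\Omega):x\in C,\ \rho(x)\le h\}$. By compactness and (6), $\omega_0(h)\to0$ as $h\to0$. Then
$$\omega(h)=h+\inf_{\varepsilon>0}\big\{\omega_0(\varepsilon)+h\operatorname{diam}(C)/\varepsilon\big\}$$
is a gauge that majorizes $\omega_0$. Since $\omega_n\log^2\omega_n\to0$, Theorem 2(a) applies.

For (ii), we have $\omega_n=\alpha_n^{s/(2-s)}$, and Theorem 2(a) applies again. Case (iii) is Theorem 2(b). $\square$

For instance, when $\alpha_n=1/(2(n+1))$ and $s=1/2$, the requirement $\theta_n=o(1/n)$ becomes $\theta_n=o(n^{-2/3}\log^{-2}n)$.

**Remark 2.** An error bound of some order $s>0$ holds whenever $C\subset\mathbb R^d$ is compact, the data $C,T,T_i,A$ are semialgebraic, and $A$ is Lipschitzian on $C$. Indeed, the step $\tau$ in (4) is then bounded below, so (5) gives $\|r(x)\|^2\le M\|x-Zx\|$. The continuous semialgebraic function
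$$\|x-Tx\|+\sum_i\|x-T_ix\|+\|r(x)\|^2$$
vanishes exactly on $\Omega$. By the Łojasiewicz inequality [18], it dominates a positive multiple of a power of $\operatorname{dist}(x,\Omega)$.

The next two examples show that the conditions on $\theta_n$ cannot be substantially weakened. In both, $N=1$ and $A=0$, so that $z_n=y_n=w_n$. In both, $\gamma_n=\frac12$ and $\beta_n=\frac12-\alpha_n$.

**Example 1** (the exponent is optimal). *Let $s\in(0,1)$ and $a\in(0,1]$. There is a problem on $C=[-1,1]^2$ satisfying (H1)–(H4), (P) and an error bound of order $s$, with $\alpha_n=\alpha_1n^{-a}$ and $\theta_n=O(\alpha_n^{(2-2s)/(2-s)})$, whose iterates converge to a point other than $x^*$.*

**Proof.** Put $m=1/s$, $k=2m-1$, $b=k-1+k/a$ and $B=m+8(1+m)^k$. Write $\xi_+=\max\{\xi,0\}$ and define
$$\pi(\xi,\zeta)=\xi+B\xi_+^{m-1}\min\{|\zeta|,\xi_+^m\},\qquad\phi(\xi)=\xi(1+\xi_+^b)^{-1/b}.$$
Let
$$Tx=(\phi(\pi(x)),0),\qquad T_1=P_K,\qquad K=\{(\xi,\zeta)\in C:\zeta\ge\xi_+^m\},\qquad f\equiv(-1,0).$$
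Then $T$ maps $C$ into $C$, and $T^nx=(\phi^n(\pi(x)),0)$ with $\phi^n(\xi)=\xi(1+n\xi_+^b)^{-1/b}$. Hence $\Omega=[-1,0]\times\{0\}$ and $x^*=(-1,0)$.

*Lipschitz constants.* The function $\phi^n\circ\pi$ is continuous and piecewise $C^1$. Its gradient has norm $1$ for $\xi<0$. For $\xi>0$ we have $\pi\ge\xi$, $1\le\partial_\xi\pi\le1+Bk\xi^{k-1}$ and $|\partial_\zeta\pi|^2\le B^2\xi^{k-1}$. With $B_1=Bk+B^2$, it follows that
$$\|\nabla(\phi^n\circ\pi)\|\le\frac{1+B_1\xi^{k-1}}{1+n\xi^b}.$$
The right side exceeds $1$ only if $n\xi^{k/a}<B_1$. So (1) holds with $\theta_n=B_1(B_1/n)^{a(k-1)/k}$. Note that $(k-1)/k=(2-2s)/(2-s)$.

*Error bound.* For $x=(\xi,\zeta)\in C$ we have $|\zeta|\le\|x-Tx\|$. The function $\xi_+^m-\zeta$ is $(m+1)$-Lipschitzian on $C$ and nonpositive on $K$, so $\xi_+^m-\zeta\le(m+1)\|x-T_1x\|$. Therefore
$$\operatorname{dist}(x,\Omega)\le\xi_++|\zeta|\le M\rho(x)^s.$$

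*Iterates.* Choose $\varepsilon\in(0,1)$ with $5^{b+1}\varepsilon^{k/a}\le2$. Put
$$\chi_n=\varepsilon n^{-a/k},\qquad\alpha_n=\tfrac12\chi_n^k,\qquad\sigma_n=\tfrac12,\qquad x_1=(1,0).$$
All iterates have the form $x_n=(\xi_n,0)$. We show by induction that $\xi_n\ge\chi_n$, which is true for $n=1$.

If $\xi_n\ge\chi_n$, then $T_1x_n=(u,u^m)$, where $u+mu^k=\xi_n$. In particular $u\ge\xi_n/(1+m)$. Thus $w_n=(\xi_n-\frac m2u^k,\frac12u^m)$ has first coordinate at least $u$, and
$$\pi(w_n)\ge\xi_n+\tfrac{B-m}2u^k\ge\chi_n+4\chi_n^k.$$
The function $\phi^n$ is increasing and satisfies $\phi^n(\xi)\ge\xi-n\xi^{b+1}$ for $\xi\ge0$. Since $n\chi_n^{b+1}=\varepsilon^{k/a}\chi_n^k$,
$$\phi^n(\pi(w_n))\ge\chi_n+4\chi_n^k-n(5\chi_n)^{b+1}\ge\chi_n+2\chi_n^k.$$
Consequently,
$$\xi_{n+1}\ge\chi_n+\chi_n^k-\alpha_n(1+\chi_n)\ge\chi_n\ge\chi_{n+1}.$$
Finally, $\phi^n\le n^{-1/b}$ gives $0<\xi_{n+1}\le\frac12\xi_n+\frac12n^{-1/b}$. Hence $x_n\to(0,0)\ne x^*$. $\square$

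In this example $x_n-x_{n+1}$, $x_n-y_n$ and $T^nz_n-T^{n+1}z_n$ all tend to zero. So the criterion of [1] also fails at this rate of decay.

**Example 2** (the constant is optimal). *Let $\delta\in[0,1)$ and $c>1-\delta$. There is a problem satisfying (H1)–(H4) and (P), with $\alpha_n=1/(4\sqrt n)$ and $\gamma_n\theta_n=c\alpha_n$, whose iterates are bounded and do not converge to $x^*$.*

**Proof.** Let $C=H=\ell^2(\mathbb N;\mathbb R^2)$ and $\theta_n=c/(2\sqrt n)$. Choose $\sigma_n=\sigma\in(0,1)$ with $c(3\sigma-1)>2(1-\delta)$.

The function $t\mapsto\log(1+c/(2\sqrt t))$ is convex and decreasing. Write its tangent at $t=k$ as $\lambda_k-\varepsilon_kt$. Then $\lambda_k,\varepsilon_k>0$, and
$$\sqrt k\,\lambda_k\to\frac{3c}4,\qquad k^{3/2}\varepsilon_k\to\frac c4.$$
Define $\psi_k\in(0,\pi/2)$ by $\cos\psi_k=e^{-\lambda_k}$. On the $k$th plane, let $U$ be the rotation through $\psi_k$, and let
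$$T(\xi,\zeta)=e^{-\varepsilon_k}(\xi+\zeta\tan\psi_k,\,0).$$
Convexity gives $\|T^n\|=\sup_ke^{\lambda_k-n\varepsilon_k}\le1+\theta_n$. Let $T_1$ be $U$ followed by the projection onto the unit ball. Let $f(x)=u+\delta x$, where $u$ has components $(1/k,0)$. Then $\Omega=\{0\}$, so $x^*=0$.

Start from $x_1=0$. The iterates are bounded, because
$$\|x_{n+1}\|\le\|u\|+\tfrac12\|x_n\|+\tfrac12(1+\theta_n)\big((1-\sigma)\|x_n\|+\sigma\big).$$
Their components have the form $(\xi_{k,n},0)$. With $\nu_n=1/\max\{1,\|x_n\|\}$, they satisfy $\xi_{k,n+1}=\alpha_n/k+m_{k,n}\xi_{k,n}$, where
$$m_{k,n}=\tfrac12-(1-\delta)\alpha_n+\tfrac12e^{-n\varepsilon_k}\big(1-\sigma+\sigma\nu_ne^{\lambda_k}\big)>0.$$
In particular, all $\xi_{k,n}$ are nonnegative and $\xi_{k,k+1}\ge k^{-3/2}/4$.

Suppose that $x_n\to0$. Then $\nu_n=1$ eventually. As $k\to\infty$, uniformly for $k\le n\le k+k^{3/4}$,
$$\sqrt k\,(m_{k,n}-1)\to\tfrac18\big[c(3\sigma-1)-2(1-\delta)\big]>0.$$
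So there is $c'>0$ such that, for large $k$ and $n=k+\lfloor k^{3/4}\rfloor$, we have $\xi_{k,n}\ge\frac14k^{-3/2}\exp(c'k^{1/4})$. This tends to infinity, a contradiction. $\square$

## 5. Conclusions

The decay of $\theta_n$ that the method of [1] needs depends on the regularity of the constraints. With no error bound, the condition $\limsup\gamma_n\theta_n/\alpha_n<1-\delta$ suffices, and no larger constant works for all admissible parameters. Under the hypotheses of Corollary 1, an error bound of order $s$ lowers the critical exponent of $\alpha_n$ from $1$ to $(2-2s)/(2-s)$, and a linear error bound removes the restriction altogether. Corollary 1(ii) and Example 1 differ by the factor $\log^2\alpha_n$, and we have not determined whether this factor is necessary.

## References

1. Ceng, L.-C.; Yao, J.-C.; Shehu, Y. On Mann-type subgradient-like extragradient method with linear-search process for hierarchical variational inequalities for asymptotically nonexpansive mappings. *Mathematics* **2021**, *9*, 3322.
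2. Goebel, K.; Kirk, W.A. A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Amer. Math. Soc.* **1972**, *35*, 171–174.
3. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekonom. Mat. Metod.* **1976**, *12*, 747–756.
4. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
5. Ceng, L.C.; Shang, M.J. Hybrid inertial subgradient extragradient methods for variational inequalities and fixed point problems involving asymptotically nonexpansive mappings. *Optimization* **2021**, *70*, 715–740.
6. Reich, S.; Thong, D.V.; Dong, Q.L.; Li, X.H.; Dung, V.T. New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings. *Numer. Algorithms* **2021**, *87*, 527–549.
7. Schu, J. Iterative construction of fixed points of asymptotically nonexpansive mappings. *J. Math. Anal. Appl.* **1991**, *158*, 407–413.
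8. Lim, T.C.; Xu, H.K. Fixed point theorems for asymptotically nonexpansive mappings. *Nonlinear Anal.* **1994**, *22*, 1345–1355.
9. Ceng, L.C.; Xu, H.K.; Yao, J.C. The viscosity approximation method for asymptotically nonexpansive mappings in Banach spaces. *Nonlinear Anal.* **2008**, *69*, 1402–1412.
10. Shioji, N.; Takahashi, W. A strong convergence theorem for asymptotically nonexpansive mappings in Banach spaces. *Arch. Math.* **1999**, *72*, 354–359.
11. Kim, T.H.; Xu, H.K. Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.* **2006**, *64*, 1140–1152.
12. Borwein, J.M.; Li, G.; Tam, M.K. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.* **2017**, *27*, 1–33.
13. Kohlenbach, U.; López-Acedo, G.; Nicolae, A. Moduli of regularity and rates of convergence for Fejér monotone sequences. *Israel J. Math.* **2019**, *232*, 261–297.
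14. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
15. Goebel, K.; Kirk, W.A. *Topics in Metric Fixed Point Theory*; Cambridge University Press: Cambridge, UK, 1990.
16. John, F. Rotation and strain. *Comm. Pure Appl. Math.* **1961**, *14*, 391–413.
17. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
18. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
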